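# The Weakest Constraint Qualifications for the Envelope Formula in Smooth Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider parametric problems with continuously differentiable data and constraints $F(x,a)\in K$, where $K$ is closed and convex. We ask when the Lagrange multipliers give the directional derivative of the local value function for every objective having a strict local minimum at a given point. Assuming a uniform error bound along the direction of perturbation, we find a necessary and sufficient condition. If it fails, the directional derivative does not even exist for some objective. For nonlinear programs the condition says that inequalities which can be active together in the perturbed problems can be active together in the linearized problem. For right-hand side perturbations we assume no constraint qualification in advance. We show that all multipliers are Fréchet subgradients of the value function, for every such objective, if and only if a local error bound holds and the multiplier map is inner semicontinuous on its domain at the given point. For nonlinear programs this happens exactly when the feasible set is locally homeomorphic to its linearized cone by a map preserving active sets. The homeomorphism can then be chosen bi-Lipschitz.

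**Keywords** value function · envelope formula · shadow price · constraint qualification · quasinormality · local error bound

**Mathematics Subject Classification (2020)** 90C31 · 90C30 · 90C46 · 49J53

## 1 Introduction

We study the parametric optimization problem

$$P(a)\qquad \min\ f(x,a)\quad \text{s.t.}\quad x\in\mathcal C(a):=\{x\in\mathbb R^m: F(x,a)\in K\}\tag{1.1}$$

for $a\in\mathbb R^n$ near $0$. Throughout, $f$ and $F:\mathbb R^m\times\mathbb R^n\to\mathbb R^l$ are $C^1$ and $K$ is closed and convex. We call $P(a)$ a *nonlinear program* if $F=(h,g)$ and $K=\{0\}^p\times\mathbb R^q_-$. The format also covers conic constraints and convex abstract set constraints.

Let $V(a)$ be the optimal value and $\mathcal S(a)$ the solution set. Let $L=f+\langle\lambda,F\rangle$ be the Lagrangian and $\Lambda(x)$ the set of Karush-Kuhn-Tucker (KKT) multipliers of $P(0)$ at $x$. The interpretation of multipliers as shadow prices rests on the *envelope formula*

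$$V'(0;d)=\min_{x\in\mathcal S(0)}\ \max_{\lambda\in\Lambda(x)}\ \langle\nabla_aL(x,0,\lambda),d\rangle.\tag{1.2}$$

For convex programs under the Slater condition, (1.2) goes back to Gol'shtein [11]. For nonconvex programs under the Mangasarian-Fromovitz constraint qualification (MFCQ), Gauvin and Tolle [9] and Gauvin and Dubeau [8] enclosed the Dini derivatives of $V$ between two bounds. The upper bound is the right-hand side of (1.2), and the lower bound has "min" in place of "max". They agree when the active gradients are linearly independent, but under MFCQ alone (1.2) can fail.

In 1984, Janin [14] obtained the formula under a constant rank condition. This was relaxed by Minchenko and Stakhovski [16]; see also Guo, Lin, Ye and Zhang [13]. Bai and Ye [3] extended the two bounds to set-constrained problems under directional regularity assumptions and obtained differentiability for unique multipliers. Other results use second-order conditions or stability of solutions [6, 18]. Since these involve the objective, they are not constraint qualifications.

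For several other properties of multipliers, the exact requirement on the constraints is known. Existence of multipliers for every objective is equivalent to Guignard's condition (Gould and Tolle [12]). Adding boundedness gives MFCQ (Gauvin [7]), and adding uniqueness gives linear independence (Wachsmuth [20]). To our knowledge, no such result has been available for the envelope formula. The purpose of this paper is to provide one.

Our starting point is the work of Ye and Zhang [21]. Following Bertsekas and Ozdaglar [5], they test a multiplier by asking whether the constraints in its support can be violated simultaneously near the solution. They bound the subdifferentials of $V$ by the multipliers that pass this test, and they prove Lipschitz continuity of $V$ under perturbed quasinormality. For smooth data, however, no upper estimate depending only on the constraints and the gradient of $f$ can be smaller than the classical one (Remark 1; compare [2]). The remaining question is when that estimate is exact. We answer it with a different sequential test: whether the constraints in the support can be *active* simultaneously at feasible points of the perturbed problems.

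In the following summary, "every objective" means every $C^1$ objective having a strict local minimum at a given feasible point $\bar x$, and $V$ is the local value function.

1. Assume a uniform error bound along the direction $d$. Perturbed quasinormality suffices for this. Then $V'(0;d)$ exists for every objective if and only if (1.2) holds for every objective, and both are equivalent to a condition we call *face regularity* (Theorem 3).
2. For right-hand side perturbations, with no prior constraint qualification, the multiplier set equals the Fréchet subdifferential of $V$ for every objective if and only if a local error bound holds and the multipliers are stable in the sense of Definition 5 (Theorem 4).
3. For nonlinear programs the last property is topological. It holds if and only if the feasible set is locally homeomorphic to its linearized cone with active sets preserved (Theorem 5).

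In particular, under MFCQ, formula (1.2) holds for every objective, every $C^1$ perturbation and every direction if and only if *each active set occurring at feasible points near $\bar x$ also occurs in the linearized cone* (Corollary 4). Only the unperturbed constraints enter this criterion.

As in [12], necessity refers to all objectives together. A particular objective may satisfy (1.2) for other reasons. Smoothness of the data and convexity of $K$ are used throughout, so the general Lipschitz problems of [21] are not covered.

Section 2 collects preliminary material. Section 3 gives sharp bounds for the Dini derivatives, and Section 4 characterizes the envelope formula. Section 5 treats right-hand side perturbations. Section 6 contains the geometric characterization for nonlinear programs.

## 2 Preliminaries

Our reference for variational analysis is Rockafellar and Wets [19]. Norms are Euclidean, $\mathbb B$ is the closed unit ball and $d_D$ is the distance to a set $D$. We write $\mathcal T_D$ and $\mathcal N_D$ for the tangent and limiting normal cones, and $\partial^F$ and $\partial$ for the Fréchet and limiting subdifferentials. The lower and upper limits of $(V(td)-V(0))/t$ as $t\downarrow0$ are denoted by $V'_-(0;d)$ and $V'_+(0;d)$. Directions $d$ in Sections 2–4 are nonzero.

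We localize (1.1) to a compact set $\Omega$. Thus

$$V(a):=\inf\{f(x,a):x\in\mathcal C(a)\cap\Omega\},$$

$\mathcal S(a)$ is the corresponding solution set, and we always assume $\emptyset\ne\mathcal S(0)\subset\operatorname{int}\Omega$. If the feasible sublevel sets are bounded uniformly for small $a$, a large ball $\Omega$ leaves $V$ unchanged wherever $V\le V(0)+1$. By compactness,

$$a^k\to0,\quad x^k\in\mathcal S(a^k),\quad \limsup_k V(a^k)\le V(0)\quad\Longrightarrow\quad d_{\mathcal S(0)}(x^k)\to0.\tag{2.1}$$

**Definition 1 (Test objective)** *A test objective at $\bar x\in\mathcal C(0)$ is a $C^1$ function $f$, together with a closed ball $\Omega$ centered at $\bar x$, such that $\mathcal S(0)=\{\bar x\}$.*

The following facts are standard.

**Proposition 1** *Let $G$ be a $C^1$ map into $\mathbb R^l$ and let $D=G^{-1}(K)$.*

*(i) If $y\in K$ and $T=\mathcal T_K(y)$, then $d_K(y+tv)=t\,d_T(v)+o(t)$ as $t\downarrow0$, and $d_T(v)=\max\{\langle\lambda,v\rangle:\lambda\in\mathcal N_K(y)\cap\mathbb B\}$.*

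*(ii) For $x\in D$, $\partial^F(d_K\circ G)(x)=\nabla G(x)^T(\mathcal N_K(G(x))\cap\mathbb B)$.*

*(iii) Suppose that $d_D\le\kappa\,d_K\circ G$ near $\bar x\in D$. Then $\mathcal N_D(x)=\nabla G(x)^T\mathcal N_K(G(x))$ for $x\in D$ near $\bar x$. Each $v\in\mathcal N_D(x)$ equals $\nabla G(x)^T\lambda$ for some $\lambda\in\mathcal N_K(G(x))$ with $\|\lambda\|\le\kappa\|v\|$.*

For (i) and (ii), see [19, Example 8.53 and Theorem 10.6]. For (iii), a unit Fréchet normal to $D$ is a Fréchet subgradient of $d_D$, hence of $\kappa\,d_K\circ G$. Apply (ii) and pass to limits. The reverse inclusion is immediate.

**Definition 2 (Robinson stability; cf. [3, 10])** *The constraints are Robinson stable at $\bar x\in\mathcal C(0)$ if, for some $\kappa>0$,*

$$d_{\mathcal C(a)}(x)\le\kappa\,d_K(F(x,a))\tag{2.2}$$

*for all $(x,a)$ near $(\bar x,0)$. They are Robinson stable along $d$ if this is required only for $a=td$, $t\ge0$. If it is required only for $a=0$, we speak of a local error bound.*

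Robinson's constraint qualification, which is MFCQ for nonlinear programs, implies Robinson stability [17]. So does perturbed quasinormality, as we recall next. Once $\bar x$ is fixed, we put

$$A=\nabla_xF(\bar x,0),\quad B=\nabla_aF(\bar x,0),\quad T=\mathcal T_K(F(\bar x,0)),\quad N=\mathcal N_K(F(\bar x,0)).$$

**Proposition 2** *Consider a nonlinear program. Suppose there is no nonzero $\lambda\in N$ with $A^T\lambda=0$ for which some sequence $(x^k,a^k)\to(\bar x,0)$ satisfies $\lambda_iF_i(x^k,a^k)>0$ whenever $\lambda_i\neq0$. Then the constraints are Robinson stable at $\bar x$.*

The definition in [21] also asks for proximal subdifferentiability along the sequence. This is automatic for $C^2$ data, and we omit it.

*Proof* Put $r=d_K\circ F$. If (2.2) fails, there are $(x^k,a^k)\to(\bar x,0)$ and $c_k\to\infty$ with $d_{\mathcal C(a^k)}(x^k)>c_kr(x^k,a^k)$ and $c_kr(x^k,a^k)\to0$. A minimizer $y^k$ of $r(\cdot,a^k)+\|\cdot-x^k\|/c_k$ lies within $c_kr(x^k,a^k)$ of $x^k$. Hence it is infeasible and tends to $\bar x$. The unit vectors $\lambda^k=\nabla d_K(F(y^k,a^k))$ satisfy $\|\nabla_xF(y^k,a^k)^T\lambda^k\|\le1/c_k$, and $\lambda_i^kF_i(y^k,a^k)>0$ whenever $\lambda^k_i\ne0$. Any cluster point contradicts the hypothesis. ■

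Define the linearized feasible set and the complementarity gap of $\lambda\in N$ by

$$\mathcal L(d):=\{w:Aw+Bd\in T\},\qquad \Delta(\lambda;d):=\inf_{w\in\mathcal L(d)}-\langle\lambda,Aw+Bd\rangle\ \ge0.$$

Write $(\xi,\zeta)=\nabla f(\bar x,0)$ and $\gamma(\lambda)=\zeta+B^T\lambda=\nabla_aL(\bar x,0,\lambda)$. Then $\Lambda(\bar x)=\{\lambda\in N:\xi+A^T\lambda=0\}$, and the value of the linearized problem satisfies

$$\vartheta(\bar x;d):=\inf_{w\in\mathcal L(d)}\big(\langle\xi,w\rangle+\langle\zeta,d\rangle\big)=\langle\gamma(\lambda),d\rangle+\Delta(\lambda;d)\qquad\forall\lambda\in\Lambda(\bar x).\tag{2.3}$$

**Lemma 1** *Under Robinson stability along $d$ at $\bar x$, the set $\mathcal L(d)$ is nonempty. If also $\Lambda(\bar x)\ne\emptyset$, then $\vartheta(\bar x;d)=\max_{\lambda\in\Lambda(\bar x)}\langle\gamma(\lambda),d\rangle$.*

*Proof* Given $w$, (2.2) and Proposition 1(i) provide $x_t\in\mathcal C(td)$ with $\|x_t-\bar x-tw\|\le\kappa t\,d_T(Aw+Bd)+o(t)$. Every cluster point of $(x_t-\bar x)/t$ belongs to $\mathcal L(d)$. Hence $d_{\mathcal L(d)}(w)\le\kappa\,d_T(Aw+Bd)$. Exact penalization and the minimax theorem give

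$$\begin{aligned}\inf_{w\in\mathcal L(d)}\langle\xi,w\rangle&=\inf_w\big(\langle\xi,w\rangle+\kappa\|\xi\|\,d_T(Aw+Bd)\big)\\&=\max_{\lambda\in N,\ \|\lambda\|\le\kappa\|\xi\|}\ \inf_w\big(\langle\xi+A^T\lambda,w\rangle+\langle\lambda,Bd\rangle\big).\end{aligned}$$

The left side is finite by (2.3), so a maximizer lies in $\Lambda(\bar x)$. By (2.3) again, no multiplier gives a larger value. ■

## 3 Attainable multipliers and sharp bounds

**Definition 3** *A vector $\lambda$ is attainable at $\bar x$ along $d$ if there are $t_k\downarrow0$, $x^k\to\bar x$ and $\lambda^k\to\lambda$ such that*

$$x^k\in\mathcal C(t_kd),\qquad \lambda^k\in\mathcal N_K(F(x^k,t_kd)).$$

*The set of these vectors is denoted by $\mathcal A(\bar x;d)$.*

This set is contained in $N$ and does not depend on the objective. The next theorem refines the lower bound of [8, 9]. Its proof uses the familiar combination of exact penalization and limits of multipliers. Related directional estimates appear in [3, 15].

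**Theorem 1** *Suppose that the constraints are Robinson stable along $d$ at every point of $\mathcal S(0)$. Then $\Lambda(x)\ne\emptyset$ for all $x\in\mathcal S(0)$, and there are $\bar x\in\mathcal S(0)$ and $\bar\lambda\in\Lambda(\bar x)\cap\mathcal A(\bar x;d)$ such that*

$$\langle\nabla_aL(\bar x,0,\bar\lambda),d\rangle\le V'_-(0;d)\le V'_+(0;d)\le\inf_{x\in\mathcal S(0)}\max_{\lambda\in\Lambda(x)}\langle\nabla_aL(x,0,\lambda),d\rangle.\tag{3.1}$$

*Proof* Let $x\in\mathcal S(0)$ and let $w$ belong to the nonempty linearized feasible set at $x$. By (2.2), $d_{\mathcal C(td)}(x+tw)=o(t)$. Consequently $V'_+(0;d)\le\vartheta(x;d)<\infty$. By (2.1), the sets $\mathcal S(td)$ approach $\mathcal S(0)$ as $t\downarrow0$.

Since $\mathcal S(0)$ is a compact subset of $\operatorname{int}\Omega$, (2.2) yields $c>0$ such that

$$\psi(s):=V(sd)\le Q(x,s):=f(x,sd)+c\,d_K(F(x,sd))\tag{3.2}$$

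for $x$ near $\mathcal S(0)$ and small $s\ge0$. Equality holds for $x\in\mathcal S(sd)$. Taking $s=0$ and using Proposition 1(ii) shows that multipliers exist. Lemma 1 now gives the last inequality in (3.1).

Choose $x_t\in\mathcal S(td)$. Since $\psi(s)-\psi(t)\le Q(x_t,s)-Q(x_t,t)$, the function $\psi$ is Lipschitz on an interval $[0,t_0]$. At a point $t\in(0,t_0)$ where it is differentiable, (3.2) gives $(0,\psi'(t))\in\partial^FQ(x_t,t)$. Thus there is $\lambda_t\in\mathcal N_K(F(x_t,td))$ with

$$\|\lambda_t\|\le c,\qquad\nabla_xL(x_t,td,\lambda_t)=0,\qquad\psi'(t)=\langle\nabla_aL(x_t,td,\lambda_t),d\rangle.$$

Because $\psi(t)-\psi(0)=\int_0^t\psi'$, there are such points $t_k\downarrow0$ with $\limsup_k\psi'(t_k)\le V'_-(0;d)$. Any cluster point $(\bar x,\bar\lambda)$ of $(x_{t_k},\lambda_{t_k})$ has the required properties. ■

For the converse results we build objectives that behave differently at different scales. In the next lemma $\bar x=0$ and $z=(x,a)$.

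**Lemma 2** *Fix $\lambda^*\in N$ and $\gamma\in\mathbb R^n$, and put*

$$f_0(z):=\langle\lambda^*,F(0)-F(z)\rangle+\langle\gamma,a\rangle+\|x\|^2.\tag{3.3}$$

*Let $0\ne z^k\to0$ and let $\varphi_k$ be $C^1$ functions such that*

$$\varphi_k(\cdot,0)>0\text{ on }\mathcal C(0),\qquad\varphi_k(0)=o(\|z^k\|),\qquad\max_{\|z\|\le2\|z^k\|}\|\nabla\varphi_k(z)-\nabla f_0(0)\|\to0.$$

*After passing to a subsequence, there are a test objective $f$ and numbers $s_k\downarrow0$ such that*

*(i) $f(0)=0$, $\nabla f(0)=\nabla f_0(0)$ and $f(z^k)=\varphi_k(z^k)$ for all $k$;*

*(ii) $V(a)\ge\langle\gamma,a\rangle-s_k/k$ whenever $\|a\|\le ks_k$.*

*If $f_0$ and all $\varphi_k$ are independent of $a$ and $z^k=(x^k,0)$, then $f$ can be chosen independent of $a$.*

*Proof* Take a smooth $\theta$ with $0\le\theta\le1$, $\theta(0)=1$ and support in $\frac12\mathbb B$. Put

$$U_k=z^k+\tfrac12\|z^k\|\mathbb B,\qquad e_k(z)=\theta\Big(\frac{z-z^k}{\|z^k\|}\Big)\big(\varphi_k(z)-f_0(z)\big).$$

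The hypotheses imply $\sup|e_k|=o(\|z^k\|)$ and $\sup\|\nabla e_k\|\to0$.

Since $\lambda^*\in N$, we have $f_0(x,a)\ge\langle\gamma,a\rangle+\|x\|^2$ whenever $x\in\mathcal C(a)$. The function $f_0+e_k$ is pointwise a convex combination of $f_0$ and $\varphi_k$, so it is positive on $U_k\cap(\mathcal C(0)\times\{0\})$. By compactness there is $\eta_k>0$ such that

$$f_0(z)+e_k(z)\ge\langle\gamma,a\rangle\quad\text{if }z\in U_k,\ x\in\mathcal C(a),\ \|a\|\le\eta_k.\tag{3.4}$$

Choose the subsequence and $s_k\downarrow0$ inductively so that

$$ks_k\le\min_{j\le k}\eta_j,\qquad\|z^{k+1}\|\le\|z^k\|/4,\qquad\sup|e_{k+1}|\le s_k/k.$$

The balls $U_k$ are disjoint and accumulate only at $0$. Hence $f=f_0+\sum_ke_k$ is $C^1$ and satisfies (i). Also $f(\cdot,0)>0$ on $\mathcal C(0)\setminus\{0\}$, so $f$ is a test objective.

Let $x\in\mathcal C(a)$ and $\|a\|\le ks_k$. If $z\in U_j$ for some $j\le k$, apply (3.4). Otherwise $f(z)\ge f_0(z)-s_k/k$. This proves (ii). For the last assertion, use cutoff functions of $x$ alone; the argument is unchanged. ■

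We now show that neither bound in Theorem 1 can be improved, even with complete knowledge of the constraints and of the gradient of the objective at $(\bar x,0)$.

**Theorem 2** *Fix $\bar x\in\mathcal C(0)$ and a vector $(\xi,\zeta)$, and define $\Lambda(\bar x)$ and $\gamma(\cdot)$ from it as in Section 2. Let $\lambda'\in\Lambda(\bar x)\cap\mathcal A(\bar x;d)$ and $\lambda^*\in\Lambda(\bar x)$. Then there is a test objective with $\nabla f(\bar x,0)=(\xi,\zeta)$ such that*

$$V'_-(0;d)\le\langle\gamma(\lambda'),d\rangle,\qquad V'_+(0;d)\ge\langle\gamma(\lambda^*),d\rangle.$$

*Proof* Assume $\bar x=0$. Take $z^k=(x^k,t_kd)$ and $\lambda^k\to\lambda'$ from Definition 3. Define $f_0$ by (3.3) with $\gamma=\gamma(\lambda^*)$, and put

$$\varphi_k(z)=\langle\lambda^k,F(z^k)-F(z)\rangle+\langle\gamma(\lambda'),a\rangle+t_k^2.$$

Then $\nabla f_0(0)=(\xi,\zeta)$, and $\nabla\varphi_k(z)$ tends to this vector as $k\to\infty$ and $z\to0$. Since $\lambda^k$ is normal to $K$ at $F(z^k)$, we have $\varphi_k(\cdot,0)\ge t_k^2$ on $\mathcal C(0)$. Using also $\lambda'\in N$, we obtain

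$$0\le\langle\lambda^k,F(z^k)-F(0)\rangle\le\langle\lambda^k-\lambda',F(z^k)-F(0)\rangle=o(\|z^k\|).\tag{3.5}$$

Thus Lemma 2 applies. The resulting objective has $V(0)=0$ and, for large $k$,

$$V(t_kd)\le t_k\langle\gamma(\lambda'),d\rangle+t_k^2,\qquad V(s_kd)\ge s_k\langle\gamma(\lambda^*),d\rangle-s_k/k.$$

The assertions follow. ■

**Remark 1** For the objective $f_0$ in this proof, $\gamma(\lambda^*)\in\partial^FV(0)$. Hence any upper estimate of $\partial^FV(0)$ that depends only on the constraints and on $\nabla f(\bar x,0)$ must contain the whole set $\gamma(\Lambda(\bar x))$.

## 4 Face regularity and the envelope formula

**Definition 4 (Face regularity)** *The constraints are face regular at $\bar x$ along $d$ if $\Delta(\lambda;d)=0$ for every $\lambda\in\mathcal A(\bar x;d)$.*

**Theorem 3** *Suppose that the constraints are Robinson stable along $d$ at $\bar x$. The following are equivalent.*

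*(i) $V'(0;d)$ exists for every test objective at $\bar x$.*

*(ii) For every test objective at $\bar x$, $V'(0;d)=\max_{\lambda\in\Lambda(\bar x)}\langle\nabla_aL(\bar x,0,\lambda),d\rangle$.*

*(iii) The constraints are face regular at $\bar x$ along $d$.*

*Proof* Under (iii), the multiplier $\bar\lambda$ in Theorem 1 has zero gap. By (2.3) and Lemma 1, the two ends of (3.1) coincide. This gives (ii), which implies (i).

Suppose that (iii) fails, and take $\lambda'\in\mathcal A(\bar x;d)$ with $\Delta(\lambda';d)>0$. Put $\xi=-A^T\lambda'$ and $\zeta=0$, so that $\lambda'\in\Lambda(\bar x)$. By (2.3) and Lemma 1, some $\lambda^*\in\Lambda(\bar x)$ satisfies $\langle\gamma(\lambda^*),d\rangle>\langle\gamma(\lambda'),d\rangle$. Theorem 2 gives a test objective with $V'_-(0;d)<V'_+(0;d)$. Hence (i) fails. ■

Sufficiency does not require a unique solution.

**Corollary 1** *If the constraints are Robinson stable and face regular along $d$ at every point of $\mathcal S(0)$, then (1.2) holds.*

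*Proof* The left end of (3.1) equals $\vartheta(\bar x;d)$, while the right end equals $\inf_{x\in\mathcal S(0)}\vartheta(x;d)$. ■

The same condition decides when the subdifferential estimate is exact.

**Corollary 2** *Suppose that the constraints are Robinson stable at $\bar x$. Then*

$$\partial^FV(0)=\partial V(0)=\{\nabla_aL(\bar x,0,\lambda):\lambda\in\Lambda(\bar x)\}$$

*for every test objective if and only if the constraints are face regular at $\bar x$ along every direction.*

*Proof* Inequality (3.2) now holds with any small $a$ in place of $sd$. As in Theorem 1, $V$ is Lipschitz near $0$, and its Fréchet subgradients at nearby points are represented by uniformly bounded multipliers. Hence $\partial V(0)\subset\gamma(\Lambda(\bar x))$. Since $V$ is Lipschitz, the inclusion $\gamma(\Lambda(\bar x))\subset\partial^FV(0)$ is equivalent to $V'_-(0;d)\ge\max_{\lambda\in\Lambda(\bar x)}\langle\gamma(\lambda),d\rangle$ for all $d$. Apply Theorems 1 and 3. ■

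For nonlinear programs, face regularity is a combinatorial condition. Call a set $J$ of inequality indices *attainable* if $g_J(x^k,t_kd)=0$ for some $t_k\downarrow0$ and $x^k\in\mathcal C(t_kd)$ with $x^k\to\bar x$.

**Proposition 3** *Consider a nonlinear program that is Robinson stable along $d$ at $\bar x$. It is face regular there along $d$ if and only if, for every attainable $J$,*

$$\exists\,w\in\mathcal L(d):\qquad\nabla_xg_j(\bar x,0)^Tw+\nabla_ag_j(\bar x,0)^Td=0\quad\forall j\in J.\tag{4.1}$$

*If (4.1) fails for an attainable $J$, then (1.2) fails for a test objective $-\sum_{j\in J}g_j(x,a)+\omega(x)$ with $\omega\in C^\infty$.*

*Proof* The attainable vectors are exactly those $\lambda\in N$ whose inequality components are supported in an attainable set. Condition (4.1) makes their gaps zero. Conversely, let $\lambda$ have components $1$ on $J$ and $0$ elsewhere. The linear program defining $\Delta(\lambda;d)$ attains its value, so a zero gap gives (4.1).

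For the last assertion, take a locally finite smooth partition of unity $\{\theta_i\}$ on $\mathbb R^m\setminus\{\bar x\}$ with compact supports. Each support contains $x^k$ for only finitely many $k$. For sufficiently small $c_i>0$, the function $\omega=\sum_ic_i\theta_i$ is $C^\infty$ on $\mathbb R^m$, vanishes only at $\bar x$ and satisfies $\omega(x^k)\le t_k^2$. For the stated objective, $V(0)=0$ and $V(t_kd)\le t_k^2$, whereas $\vartheta(\bar x;d)=\Delta(\lambda;d)>0$. ■

Thus (4.1) remains necessary for (1.2) when constraints and objectives are both restricted to any class $C^k$, $1\le k\le\infty$. We next check that the relaxed constant rank condition of [16], and hence Janin's condition, implies (4.1).

**Proposition 4** *Consider a nonlinear program. Suppose that $\nabla_x(h,g_{J'})$ has constant rank near $(\bar x,0)$ for every set $J'$ of inequalities active at $(\bar x,0)$. Then (4.1) holds for every attainable $J$.*

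*Proof* Delete the inactive inequalities. If (4.1) fails, the Farkas lemma gives $\nu$ with $A^T\nu=0$, $\langle\nu,Bd\rangle>0$ and $\nu_j\ge0$ for inequality indices $j\notin J$. Let $S$ consist of the equality indices and the support of $\nu$. Let $R\subset S$ index a basis of the rows of $A_S$.

By the constant rank theorem, $\langle\nu,F(x,a)\rangle=\chi(F_R(x,a),a)$ locally, with $\chi\in C^1$. Since $A^T\nu=0$, we have $\nabla\chi(0,0)=(0,B^T\nu)$. Along the sequence $z^k=(x^k,t_kd)$ attaining $J$,

$$\langle\nu,F(z^k)\rangle=t_k\langle\nu,Bd\rangle+o(t_k+\|F_S(z^k)\|).$$

The left side is at most $-c\|F_S(z^k)\|$ for some $c>0$. This is a contradiction. ■

**Example 1** The following example is essentially that of Gauvin and Tolle [9]. Let

$$g_1=x_2+x_1^2+a_1,\qquad g_2=x_2-x_1^2+a_2,\qquad\bar x=0.$$

MFCQ holds. Along $d=(0,1)$ both constraints are active at $(\sqrt{t/2},-t/2)$. The linearized constraints $w_2\le0$ and $w_2+1\le0$ cannot both be active, so face regularity fails. Indeed, $f=-x_2$ gives $V'(0;d)=1/2$, while (1.2) predicts $1$. Along $d=(1,0)$ the second constraint is never active at a feasible point when $t>0$. In this direction (1.2) holds for every test objective.

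## 5 Shadow prices without a prior constraint qualification

We now drop Robinson stability and consider right-hand side perturbations:

$$\mathcal C(b)=\{x:F(x)+b\in K\},\qquad\mathcal C:=\mathcal C(0).$$

Test objectives for this family are understood to be independent of $b$. The value function may be infinite arbitrarily close to $0$, so we use epi-derivatives. Recall that $V$ is *epi-differentiable* at $0$ if, for every $d$ and every $t_k\downarrow0$, there are $d^k\to d$ with

$$\frac{V(t_kd^k)-V(0)}{t_k}\ \longrightarrow\ \mathrm dV(0)(d):=\liminf_{t\downarrow0,\ d'\to d}\frac{V(td')-V(0)}t.$$

For $x\in\mathcal C$ put $M(x,\xi):=\{\lambda\in\mathcal N_K(F(x)):\xi+\nabla F(x)^T\lambda=0\}$.

**Definition 5** *The multipliers are stable at $\bar x$ if $d_{M(x^k,\xi^k)}(\lambda)\to0$ whenever $\lambda\in M(\bar x,\xi)$, $x^k\in\mathcal C$, $(x^k,\xi^k)\to(\bar x,\xi)$ and $M(x^k,\xi^k)\ne\emptyset$.*

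**Theorem 4** *For $\bar x\in\mathcal C$ the following are equivalent.*

*(i) $V$ is epi-differentiable at $0$ for every test objective.*

*(ii) $\partial^FV(0)=\Lambda(\bar x)$ for every test objective.*

*(iii) A local error bound holds at $\bar x$ and the multipliers are stable at $\bar x$.*

*In this case every test objective satisfies*

$$\emptyset\ne\Lambda(\bar x)=\partial V(0),\qquad \mathrm dV(0)(d)=\sup_{\lambda\in\Lambda(\bar x)}\langle\lambda,d\rangle\quad\forall d.\tag{5.1}$$

*Proof* We normalize $\bar x=0$ and $f(0)=0$.

Step 1. For $x\in\mathcal C$ call $(w,v)$ *admissible* if $\nabla F(x)w+v\in\mathcal T_K(F(x))$. By Proposition 1(i), such a pair satisfies

$$x+tw\in\mathcal C(b(t))\quad\text{for some }b(t)=tv+o(t),\quad t\downarrow0.\tag{5.2}$$

Put $\pi_{x,\xi}(v)=\inf\{\langle\xi,w\rangle:(w,v)\text{ admissible}\}$. Substituting $v=\tau-\nabla F(x)w$ with $\tau\in\mathcal T_K(F(x))$ shows that

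$$\langle\mu,\cdot\rangle\le\pi_{x,\xi}\quad\Longleftrightarrow\quad\mu\in M(x,\xi).\tag{5.3}$$

If $M(x,\xi)\neq\emptyset$, then $\pi_{x,\xi}$ is proper and sublinear, and its closure is the support function of $M(x,\xi)$.

Relations (5.2) and (5.3) give $\partial^FV(0)\subset\Lambda(0)$. The same argument applies at any solution of a perturbed problem that is interior to $\Omega$. Taking limits and using (2.1), we obtain $\partial V(0)\subset\Lambda(0)$.

Step 2. Assume (iii). Proposition 1(iii) gives $\Lambda(0)\ne\emptyset$. Suppose that some $\lambda\in\Lambda(0)$ is not a Fréchet subgradient. Then there are $\varepsilon>0$ and $0\ne b^k\to0$ such that

$$V(b^k)\le\langle\lambda,b^k\rangle-\varepsilon t_k,\qquad t_k:=\|b^k\|.\tag{5.4}$$

Choose $x^k\in\mathcal S(b^k)$, so that $x^k\to0$. For $0<\eta\le1$ put

$$m_k(\eta)=\min_{y\in\mathcal C\cap\Omega}\big(f(y)+\eta\|y-x^k\|\big).$$

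The error bound and (5.4) give $0\le m_k(\eta)\le ct_k$ for large $k$, with $c$ independent of $k$ and $\eta$. Every minimizer $y$ satisfies

$$\eta\|y-x^k\|\le2\big(m_k(\eta)-m_k(\eta/2)\big).$$

Given an integer $\ell\ge1$, sum the right sides over $\eta=2^{-j}$, $\ell\le j<2\ell$. The sum is at most $2ct_k$. Hence for one of these values of $\eta$,

$$\eta\|y-x^k\|\le2ct_k/\ell,\qquad\|y-x^k\|\le c4^\ell t_k.$$

Let $\omega$ be a modulus of continuity of $\nabla f$ and $\nabla F$ on $\Omega$. Let $\ell=\ell_k\to\infty$ so slowly that $4^{\ell_k}\omega(c4^{\ell_k}t_k)\to0$. We obtain $\eta_k\to0$ and minimizers $y^k$ with

$$\big(\eta_k+\omega(\|y^k-x^k\|)\big)\|y^k-x^k\|=o(t_k).\tag{5.5}$$

Since $f(y^k)\le ct_k$, we have $y^k\to0$. By optimality, for large $k$ there is $\xi^k$ with $\|\xi^k-\nabla f(y^k)\|\le\eta_k$ and $-\xi^k\in\mathcal N_{\mathcal C}(y^k)$. Proposition 1(iii) shows that $M(y^k,\xi^k)\ne\emptyset$. Stability therefore provides $\mu^k\in M(y^k,\xi^k)$ with $\mu^k\to\lambda$. By (5.5),

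$$\begin{aligned}V(b^k)\ge f(x^k)-f(y^k)&=\langle\xi^k,x^k-y^k\rangle+o(t_k)\\&=\langle\mu^k,F(y^k)-F(x^k)\rangle+o(t_k)\ \ge\ \langle\mu^k,b^k\rangle+o(t_k).\end{aligned}$$

The last inequality uses $F(x^k)+b^k\in K$. This contradicts (5.4) and proves (ii).

It follows that $\mathrm dV(0)$ is at least the support function of $\Lambda(0)$. By (5.2), along any sequence $t_k\downarrow0$ the upper epi-limit of the difference quotients is at most $\pi_{0,\nabla f(0)}$. Being lower semicontinuous, it is at most the closure of this function. This proves (i) and (5.1).

Step 3. Assume that (iii) fails. We construct a test objective, $\lambda\in\Lambda(0)$, $\delta>0$ and sequences $0\ne b^k\to0$, $s_k\downarrow0$ such that, for large $k$,

$$V(b^k)\le\langle\lambda,b^k\rangle-\delta\|b^k\|,\qquad V(b)\ge\langle\lambda,b\rangle-s_k/k\quad\text{if }\|b\|\le ks_k.\tag{5.6}$$

The first inequality rules out (ii). Together the two inequalities rule out (i), at any cluster point $d$ of $b^k/\|b^k\|$.

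Suppose first that the error bound fails. Take infeasible $x^k\to0$ with $r_k:=d_K(F(x^k))=o(\rho_k)$, where $\rho_k:=d_{\mathcal C}(x^k)$. With $\theta$ as in Lemma 2, put

$$\varphi_k(x)=r_k-2r_k\theta\big((x-x^k)/\rho_k\big).$$

Then $\varphi_k=r_k$ on $\mathcal C$, $\varphi_k(x^k)=-r_k$ and $\sup\|\nabla\varphi_k\|\to0$. Apply Lemma 2 at the points $x^k$ with $\lambda^*=\gamma=0$. Since $x^k\in\mathcal C(b^k)$ for some $b^k$ of norm $r_k$, we obtain (5.6) with $\lambda=0$ and $\delta=1$.

Suppose next that the error bound holds but stability fails. Take $x^k,\xi^k,\xi,\lambda$ as in Definition 5 with $d_{M(x^k,\xi^k)}(\lambda)>\delta>0$. By Proposition 1(iii), we can choose bounded $\lambda^k\in M(x^k,\xi^k)$. We may assume $\lambda^k\to\lambda'\in M(0,\xi)$.

If $\pi_{x^k,\xi^k}+\delta\|\cdot\|\ge\langle\lambda,\cdot\rangle$, then (5.3) and the convex sum rule give $\lambda\in M(x^k,\xi^k)+\delta\mathbb B$, which is false. Hence some pair admissible at $x^k$ satisfies $\langle\xi^k,w\rangle<\langle\lambda,v\rangle-\delta\|v\|$. Using (5.2) with $t$ sufficiently small for each $k$, we find $b^k\to0$ and $y^k\in\mathcal C(b^k)$ with $y^k\to0$, $\|x^k\|\le2\|y^k\|$ and

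$$\langle\lambda^k,F(x^k)-F(y^k)\rangle<\langle\lambda,b^k\rangle-\delta\|b^k\|.\tag{5.7}$$

Neither $b^k$ nor $y^k$ is zero, since otherwise the left side would be nonnegative and the right side nonpositive. Choose $0<\varepsilon_k\le\|y^k\|^2$ smaller than the difference between the two sides, and put

$$\varphi_k(x)=\langle\lambda^k,F(x^k)-F(x)\rangle+\varepsilon_k.$$

These functions are positive on $\mathcal C$, and the calculation in (3.5) gives $\varphi_k(0)=o(\|y^k\|)$. With $\lambda^*=\gamma=\lambda$, the function $f_0$ in (3.3) is independent of $b$ and has gradient $\xi$ at $0$. Also $\nabla\varphi_k(x)\to\xi$ as $k\to\infty$ and $x\to0$. Lemma 2, applied at the points $y^k$, gives (5.6). ■

Condition (iii) involves only the unperturbed constraints, but it controls all smooth perturbations of them.

**Corollary 3** *Consider (1.1), and suppose that the system $F(\cdot,0)\in K$ satisfies Theorem 4(iii) at $\bar x$. Then for every test objective $f(x,a)$,*

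$$\nabla_aL(\bar x,0,\lambda)\in\partial^FV(0)\qquad\forall\lambda\in\Lambda(\bar x).$$

*Moreover, (1.2) holds in every direction along which the constraints are Robinson stable at $\bar x$.*

*Proof* Let $W$ be the value function of $f(\cdot,0)$ under right-hand side perturbations. It suffices to consider $a^k\to0$ with $V(a^k)\le V(0)+O(\|a^k\|)$. Then any $x^k\in\mathcal S(a^k)$ tend to $\bar x$, and

$$b^k:=F(x^k,a^k)-F(x^k,0)=Ba^k+o(\|a^k\|).$$

Since $f(x^k,0)\ge W(b^k)$ and $\lambda\in\partial^FW(0)$,

$$V(a^k)\ge W(b^k)+\langle\zeta,a^k\rangle+o(\|a^k\|)\ge V(0)+\langle\gamma(\lambda),a^k\rangle+o(\|a^k\|).$$

The second assertion follows from the upper bound in Theorem 1. ■

**Example 2** Affine conic constraints with a Slater point need not have stable multipliers. Let $\mathcal Q=\{x\in\mathbb R^3:\|(x_1,x_2)\|\le x_3\}$ and consider $x\in\mathcal Q$, $x_1-x_3\le0$ at $\bar x=0$. For $\xi=(-1,0,1)$ the multiplier of the inequality ranges over $[0,1]$. For $\xi$ on any other boundary ray of $\mathcal Q$ it must be zero. By Theorem 4, Gol'shtein's formula does not extend to all nonconvex $C^1$ objectives even for these constraints.

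## 6 A geometric characterization for nonlinear programs

Let $F=(h,g)$ and $K=\{0\}^p\times\mathbb R^q_-$, with right-hand side perturbations. Inactive inequalities play no role, so we assume $F(\bar x)=0$. Put $\mathcal L=\{w:Aw\in K\}$ and define the active sets

$$I(x)=\{j:g_j(x)=0\},\qquad I_{\mathcal L}(w)=\{j:\nabla g_j(\bar x)^Tw=0\}.$$

For $J\subset\{1,\dots,q\}$, let $K_J$ be the face of $K$ obtained by turning the inequalities in $J$ into equalities. Put $\mathcal C_J=F^{-1}(K_J)$ and $r_J=d_{K_J}\circ F$.

Abadie-type conditions on such tightened systems are used for second-order optimality in [1]. For systems of equations, Behling and Iusem [4] showed that an error bound makes the solution set a manifold.

**Theorem 5** *For a nonlinear program the following are equivalent.*

*(a) The equivalent conditions of Theorem 4 hold at $\bar x$.*

*(b) A local error bound holds at $\bar x$, and*

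$$\text{for every }x\in\mathcal C\text{ near }\bar x\text{ there is }w\in\mathcal L\text{ with }I(x)=I_{\mathcal L}(w).\tag{6.1}$$

*(c) For every $J$ there is $c>0$ such that $d_{\mathcal C_J}\le c\,r_J$ near $\bar x$.*

*(d) For every $\varepsilon\in(0,1)$ there is $\Phi:\mathbb R^m\to\mathbb R^m$ with $\Phi(\bar x)=0$ such that $\Phi-\mathrm{id}$ is $\varepsilon$-Lipschitz and the following holds near $\bar x$: $x\in\mathcal C$ if and only if $\Phi(x)\in\mathcal L$, and in that case $I(x)=I_{\mathcal L}(\Phi(x))$.*

*(e) There is a homeomorphism $H$ between relatively open neighborhoods of $\bar x$ in $\mathcal C$ and of $0$ in $\mathcal L$ such that $H(\bar x)=0$ and $I(x)=I_{\mathcal L}(H(x))$.*

*Proof* Assume $\bar x=0$.

(a)$\Rightarrow$(b). Suppose that $I(x^k)=J$ along a feasible sequence $x^k\to0$, and that $J$ is not an active set of $\mathcal L$. By Motzkin's theorem there is $\nu$ with $A^T\nu=0$ whose inequality components outside $J$ are nonnegative and not all zero. Let $\lambda'$ have components $1$ on $J$ and $0$ elsewhere, and put $\xi^k=-\nabla F(x^k)^T\lambda'$. Then $\lambda'\in M(x^k,\xi^k)$, and $\lambda'+s\nu\in M(0,-A^T\lambda')$ for small $s>0$. The latter multiplier has a positive inequality component outside $J$, so it is not a limit of multipliers at $x^k$. This contradicts stability.

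(b)$\Rightarrow$(c). By the error bound for $\mathcal C$ and the Lipschitz continuity of $r_J$, it suffices to treat $x\in\mathcal C$. There are finitely many active sets. Hence there is $\beta>0$ such that each active set of $\mathcal L$ other than $\{1,\dots,q\}$ is realized by a unit vector $w\in\mathcal L$ with $\nabla g_j(0)^Tw\le-\beta$ for all inactive $j$.

Put $\sigma=-\sum_{j\in J}g_j$, which is nonnegative on $\mathcal C$. Let $y$ minimize $\sigma+\frac\beta4\|\cdot-x\|$ on $\mathcal C$. Then $\|y-x\|\le4\sigma(x)/\beta$, so it remains to show that $\sigma(y)=0$ when $x$ is near $0$.

Otherwise some $j\in J$ is inactive at $y$. By (6.1), take a unit vector $w$ as above with $I_{\mathcal L}(w)=I(y)$. Put $\eta=\|\nabla F(y)-A\|$. As $t\downarrow0$, $d_K(F(y-tw))\le\eta t+o(t)$. The error bound gives $y_t\in\mathcal C$ with $\|y_t-y+tw\|\le\kappa\eta t+o(t)$. Therefore

$$\sigma(y_t)\le\sigma(y)-\beta t+c_1\eta t+o(t),\qquad\|y_t-y\|\le(1+\kappa\eta)t+o(t),$$

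with $c_1$ independent of $x$. Since $\eta\to0$ as $x\to0$, this contradicts the minimality of $y$.

(c)$\Rightarrow$(a). Take a test objective and $\lambda\in\Lambda(0)$. Let $J$ index the positive inequality components of $\lambda$, and put $\ell=f+\langle\lambda,F\rangle$. It suffices to consider $b\to0$ with $V(b)\le V(0)+O(\|b\|)$, so that $x\in\mathcal S(b)$ tends to $0$.

Write $s=-(F(x)+b)$. Then $s_J\ge0$ and $r_J(x)\le\|b\|+\|s_J\|$. Since $\nabla\ell(0)=0$ and $\ell=f\ge V(0)$ on $\mathcal C_J$ near $0$, (c) gives

$$V(b)=\ell(x)+\langle\lambda,b\rangle+\langle\lambda_J,s_J\rangle\ge V(0)+\langle\lambda,b\rangle+\langle\lambda_J,s_J\rangle-o(\|b\|+\|s_J\|).$$

The term $\langle\lambda_J,s_J\rangle$ absorbs the part of the error involving $s_J$. Thus $\lambda\in\partial^FV(0)$. The reverse inclusion is in Step 1 of the proof of Theorem 4.

(c)$\Rightarrow$(d). Fix a small $\eta\in(0,1)$. We first claim that, for $x\in\mathcal C$ near $0$,

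$$\langle\nu,F(x)\rangle\le\eta\sum_i|\nu_i||F_i(x)|\qquad\forall\nu\in\ker A^T.\tag{6.2}$$

Both sides are linear in $\nu$ on each orthant. It is therefore enough to consider finitely many generators of the intersections of $\ker A^T$ with the orthants. For such a $\nu$, let $J$ be the set of inequality indices in its support. The function $\langle\nu,F\rangle$ vanishes on $\mathcal C_J$ and has zero gradient at $0$. By (c), it is $o(\|g_J(x)\|)$ as $x\to0$ in $\mathcal C$. This proves (6.2).

Put $e(x)=F(x)-Ax$, which is $\eta$-Lipschitz near $0$. By (6.2) and the Farkas lemma, the linear inequalities

$$|(Au)_i-e_i(x)|\le\eta|F_i(x)|\qquad\forall i$$

have a solution $u$ for every $x\in\mathcal C$ near $0$. Let $u(x)$ be the solution of least norm. For a fixed matrix, the least-norm solution of a linear inequality system is Lipschitz in the right-hand side on the set of consistent right-hand sides [22]. Hence $u(0)=0$ and $u$ is $c_2\eta$-Lipschitz, with $c_2$ independent of $\eta$. Extend $u$ to $\mathbb R^m$ by Kirszbraun's theorem and put $\Phi=\mathrm{id}+u$. For feasible $x$ near $0$,

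$$|(A\Phi(x))_i-F_i(x)|\le\eta|F_i(x)|\qquad\forall i.\tag{6.3}$$

Thus $\Phi(x)\in\mathcal L$ and active sets are preserved.

Conversely, let $x$ be near $0$ with $\Phi(x)\in\mathcal L$. Let $x'$ be a nearest point of $\mathcal C$, and put $\rho=\|x-x'\|$, $v=A\Phi(x)$ and $v'=A\Phi(x')$. With constants independent of $\eta$,

$$F(x)=F(x')+v-v'+O(\eta\rho),\qquad\|v-v'\|=O(\rho).$$

Hence $h(x)=O(\eta\rho)$. For an inequality index $j$ we have $v_j\le0$, and (6.3) gives $g_j(x')\le v'_j/(1+\eta)$. Therefore

$$g_j(x)\le\frac{v_j+\eta(v_j-v'_j)}{1+\eta}+O(\eta\rho)\le O(\eta\rho).$$

The error bound for $J=\emptyset$ now yields $\rho\le O(\eta)\rho$. For sufficiently small $\eta$ this forces $\rho=0$, and also $c_2\eta\le\varepsilon$.

(d)$\Rightarrow$(e). The map $\Phi$ is a bi-Lipschitz homeomorphism of $\mathbb R^m$. Restrict it to $\mathcal C$.

(e)$\Rightarrow$(b). Property (6.1) is immediate, so only the error bound needs proof. Let $I_0$ be the set of inequalities active on all of $\mathcal L$. Choose components $F_R$ of $(h,g_{I_0})$ whose gradients at $0$ form a basis for the span of the gradients of all these components. Near $0$, $Z=\{F_R=0\}$ is a $C^1$ manifold with tangent space $\operatorname{span}\mathcal L$. By (6.1), locally

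$$\mathcal C\subset D:=\{x\in Z:g_j(x)\le0\ \ \forall j\notin I_0\}.$$

A vector in the relative interior of $\mathcal L$ shows that the system defining $D$ satisfies MFCQ. Put $D^\circ=\{x\in Z:g_j(x)<0\ \forall j\notin I_0\}$. In suitable coordinates on $Z$, the set $D$ is locally the whole space or the epigraph of a continuous function. Hence there is an arbitrarily small open neighborhood $U$ of $0$ for which $D^\circ\cap U$ is connected and dense in $D\cap U$.

The set $\mathcal C\cap D^\circ\cap U$ consists of the feasible points in $U$ with active set $I_0$. The map $H$ identifies it with a nonempty open subset of the relative interior of $\mathcal L$. Since $\dim Z=\dim\mathcal L$, invariance of domain shows that it is open in $Z$. It is also closed in $D^\circ\cap U$, so it equals $D^\circ\cap U$. Taking closures gives $\mathcal C\cap U=D\cap U$.

The system defining $D$ has an error bound by MFCQ, and its residual is at most $d_K\circ F$. The original system therefore has an error bound as well. ■

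Under quasinormality the error bound in (b) is automatic, by Proposition 2 applied without parameters. Only (6.1) then remains to be checked. Under MFCQ we obtain the criterion announced in the introduction.

**Corollary 4** *Suppose that a nonlinear program satisfies MFCQ at $\bar x$. If (6.1) holds, then (1.2) holds for every $C^1$ perturbation of the constraints, every test objective and every direction. If (6.1) fails, then for some test objective the value function under right-hand side perturbations is not directionally differentiable at $0$.*

*Proof* MFCQ implies Robinson stability for every $C^1$ perturbation. The first assertion follows from Theorem 5 and Corollary 3. If (6.1) fails, Theorems 4 and 5 give a value function that is not epi-differentiable at $0$. It is Lipschitz near $0$, as in Corollary 2, and for Lipschitz functions epi-differentiability is equivalent to directional differentiability. ■

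**Example 3** In $\mathbb R^5$ consider, at $\bar x=0$, the six inequalities

$$x_1-x_4+x_3x_5\le0,\qquad-x_1-x_4\le0,\qquad\pm x_2-x_4\le0,\qquad\pm x_3-x_4\le0.$$

MFCQ holds and no constraint is redundant. For each fixed small $x_5$, the feasible set is a cone over a combinatorial cube with the same active sets as for $x_5=0$. Thus (6.1) holds, and Corollary 4 gives the envelope formula for all test objectives and all $C^1$ perturbations.

The constraints are nonconvex. The relaxed constant rank condition fails, because the first four gradients have rank $3$ at $0$ and rank $4$ when $x_5\ne0$. For $f=x_4+x_5^4$ the multipliers form a triangle and quadratic growth fails. So neither uniqueness of multipliers nor a second-order sufficient condition is available.

The change of rank also shows that $\Phi$ in Theorem 5(d) cannot in general be a $C^1$ diffeomorphism. Its derivative at a nonzero point of the $x_5$-axis would carry four facets with independent normals to four facets with dependent normals.

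Finally, no condition on derivatives at $\bar x$ alone can be equivalent to (6.1). The systems $(g_1,g_2)=(x_2,x_2)$ and $(g_1,g_2)=(x_2,\ x_2-e^{-1/x_1^2})$ have the same Taylor series at $0$, and only the first satisfies (6.1).
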